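\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\step}[1]{\medskip\noindent\underline{\emph{#1}}}

\title{Convex Matrix Completion under Arbitrary Self-Masking:\\ The Critical Rank Is Four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study matrix completion when the chance of seeing an entry is an unknown function of its value, so that whole ranges of values may never be seen. We ask when ordinary nuclear norm minimization (NNM) still recovers the matrix exactly. For latent factors drawn uniformly from the unit sphere, there is a critical rank. At every fixed rank $r\ge4$, and for every selection rule that is not almost everywhere zero, NNM recovers the $n\times n$ matrix from $O(n\log n)$ revealed entries, which is optimal. At ranks two and three, there are rules that reveal a constant fraction of the entries and under which the relative error of NNM is arbitrarily close to one. Both facts follow from a one-dimensional criterion on the set of visible values. We also treat growing ranks, up to order $\sqrt{n/\log n}$, and arbitrary well-conditioned spectra. There, $O(n(r+\log n)\log r)$ revealed entries suffice.
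\end{abstract}

\section{Introduction}

Matrix completion is a basic model for missing data in recommender systems, surveys and sensor networks. An unknown $n\times n$ matrix $X=(x_{ij})$ has rank $r\ll n$. We see its entries on a set $\Omega\subseteq[n]\times[n]$, and we want to recover all the others.

\paragraph{The uniform sampling framework.} The best understood method is nuclear norm minimization (NNM), which returns the completion with the smallest sum of singular values. When $\Omega$ is uniformly random and $X$ is incoherent, NNM is exact given a number of entries nearly linear in $rn$ \cite{CR,CT,Gross,Recht}. The bound has recently been reduced to $O(rn\log n)$ for bounded incoherence \cite{Yan}. All these proofs use the independence of $\Omega$ and $X$.

\paragraph{The self-masking framework.} This independence often fails. Users rate the items they like, and sensors report only values in a calibrated range. Under \emph{self-masking}, entry $(i,j)$ is revealed with probability $\omega(x_{ij})$ for an unknown rule $\omega$. The difficult rules are those that vanish on part of the range. The revealed entries are then unrepresentative of the hidden ones, and inverse propensity weights do not exist.

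\paragraph{The question.} The evidence on convex methods is mixed. Bhattacharya and Chatterjee \cite{BC} observed exact recovery in simulations with a positive rule, but proved only consistency. Naik, Trivedi, Tarzanagh and Balzano \cite{Naik} observed frequent failures under truncation and left their explanation open. We address the following question:
\begin{center}
\emph{For which ranks and which selection rules does nuclear norm minimization\\ recover a self-masked random low-rank matrix exactly?}
\end{center}

\subsection{Prior work on the self-masking framework}

\paragraph{Guarantees that require positivity.} Ma and Chen \cite{MC} estimate the propensities and reweight by their inverses, which requires them to be bounded below. The closest guarantee for a convex program is that of \cite{BC}. For bounded rank, NNM with a box constraint is consistent in mean squared error if a fixed rule is nonzero and continuous almost everywhere. This uses order $n^2$ observations and excludes truncation. Weighted error bounds such as \cite{Foucart} allow general patterns, but do not control entries that receive zero weight.

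\paragraph{Guarantees that allow truncation.} Liu, Wang, Huang, Qu and Balzano \cite{Liu} study positive semidefinite matrices whose entries above a threshold are all revealed. For Gaussian factors, threshold zero and $r\le\frac12\log n$, they prove that the rank-$r$ completion is unique and that a nonconvex objective is locally geodesically strongly convex. Convergence from their initialization is established empirically. Synthetic nearest neighbors \cite{SNN} tolerates general dependence between $\Omega$ and $X$, but needs a fully observed anchor submatrix for each target entry. We know of no published exact recovery guarantee for NNM under general self-masking.

\subsection{Contributions}

Let $S$ be a set of values such that each entry with value in $S$ is revealed with probability at least $\rho$. The algorithm knows none of $S$, $\rho$ and $r$. Items (a)--(c) concern the \emph{isotropic model}, in which $x_{ij}=u_i^\top v_j$ for independent uniform unit vectors in $\R^r$.

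\begin{itemize}
\item[(a)] \emph{A criterion for success and failure.} We define a number $\iota_r(S)$ by a one-dimensional $\ell_1$ problem. If $\iota_r(S)>1$, NNM is exact once $\rho\gtrsim\log n/n$ (Theorem~\ref{thm:fixed}). If $\iota_r(S)<1$ and only values in $S$ are revealed, NNM is inconsistent, even for $\rho=1$ (Theorem~\ref{thm:fail}).
\item[(b)] \emph{Exact recovery under every rule from rank four.} For $r\ge4$, every $S\subseteq[-1,1]$ of positive measure has $\iota_r(S)>1$. Compared with \cite{BC}, in this model we remove positivity and continuity, obtain exact recovery, and reduce the sample size from order $n^2$ to order $n\log n$.
\item[(c)] \emph{Failure at ranks two and three.} At these ranks $\iota_r([-h,h])\to0$ as $h\to0$, so four is the exact threshold. Rules that reveal the large entries work at every rank $r\ge2$.
\item[(d)] \emph{Growing rank and general spectra.} For $C\le r\le\sqrt{n/(C\log n)}$ and bounded condition number, $O(n(r+\log n)\log r)$ revealed entries suffice (Theorem~\ref{thm:large}). This is at most the order $rn\log n$ quoted above for uniform sampling. The result covers Gaussian factors when $r\ge C\log n$.
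\end{itemize}

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_{\op}$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The largest row norm of $M$ is $\|M\|_{2\to\infty}$, and the sum of its row norms is $\|M\|_{2,1}$. The entrywise product is $\circ$, and $J$ is the all-ones matrix. We set $\eta_n=\sqrt{\log n/n}$ and assume $n\ge\max(r,3)$. Constants $c,C>0$ may change from line to line. They depend only on $(r,S)$ in fixed-rank statements, and only on the parameters $(\tau,\kappa)$ introduced below in growing-rank statements. \emph{With high probability} means with probability at least $1-Cn^{-2}$.

\section{Model Description}

\subsection{The self-masking model}

\paragraph{Latent factors.} Fix $r\ge2$ and $\kappa\ge1$. The vectors $u_1,\dots,u_n,v_1,\dots,v_n\in\R^r$ are independent. Each has a uniformly distributed direction and a deterministic length in $[1/\kappa,1]$. They form the rows of $U,V\in\R^{n\times r}$.

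\paragraph{Outcomes.} We set $X=U\Sigma V^\top$, where $\Sigma\in\R^{r\times r}$ is deterministic with singular values in $[1/\kappa,1]$. In the isotropic model, all lengths equal one and $\Sigma=I$.

\paragraph{Observations.} Let $S\subseteq\R$ be a Borel set, let $\rho\in(0,1]$, and put $m_{ij}=\ind\{x_{ij}\in S\}$. We call an entry \emph{visible} if $m_{ij}=1$. Given the factors, entries are revealed independently with probabilities
\begin{equation}\label{eq:model}
p_{ij}\ \ge\ \rho\,m_{ij}.
\end{equation}
Subject to \eqref{eq:model}, the $p_{ij}$ may depend on the factors in any way.

\paragraph{Objective.} We want to recover $X$ exactly from $(x_{ij})_{(i,j)\in\Omega}$.

\paragraph{Further notation.} Let $\Pi_U,\Pi_V$ be the orthogonal projections onto the column spaces of $U,V$. The tangent space at $X$ is $T=\{AV^\top+UB^\top:A,B\in\R^{n\times r}\}$. Every matrix splits orthogonally as $H=H_T+H_\perp$, where $H_\perp=(I-\Pi_U)H(I-\Pi_V)$. The matrix obtained from $X$ by replacing its nonzero singular values by one is
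\begin{equation}\label{eq:E}
E=U(U^\top U)^{-1/2}\,O\,(V^\top V)^{-1/2}V^\top,
\end{equation}
where $O$ is the orthogonal polar factor of $(U^\top U)^{1/2}\Sigma(V^\top V)^{1/2}$.

\subsection{What does this model cover?}

Suppose $p_{ij}=\rho_n\,\omega(x_{ij})$ for a measurable $\omega:[-1,1]\to[0,1]$ that is not almost everywhere zero. Then $S=\{\omega\ge c\}$ has positive measure for some $c>0$, and \eqref{eq:model} holds with $\rho=c\rho_n$. The choices $S=[0,1]$ and $S=[-h,h]$ are the ReLU and mean-centric truncation patterns of \cite{Naik}.

Gaussian factors are also covered when $r\ge C\log n$. If $U,V$ have independent $\mathcal N(0,1/(4r))$ entries, all row lengths lie in $[1/4,1]$ with high probability. The lengths are independent of the directions, so we may condition on them.

\section{Nuclear Norm Minimization (NNM)}

\subsection{The program}
NNM returns
\begin{equation}\label{eq:nnm}
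\widehat X\in\operatorname*{argmin}\{\|Z\|_*:\ z_{ij}=x_{ij}\text{ for all }(i,j)\in\Omega\}.
\end{equation}
If $X$ is the unique solution, it remains so when further entries are revealed, even by an adversary. As in \cite{CR}, we start from the subgradient inequality
\begin{equation}\label{eq:subgrad}
\|X+H\|_*-\|X\|_*\ \ge\ \langle E,H\rangle+\|H_\perp\|_* .
\end{equation}
We measure a perturbation $H$ in two ways. The first is its mass on the visible entries,
\[
N(H)=\frac1n\sum_{i,j}m_{ij}|H_{ij}|\ \le\ \|H\|_F\ \le\ \|H\|_* .
\]
The second is the norm $\|\cdot\|_{\diamond*}$ dual to
\[
\|Z\|_\diamond=\max\big\{\|Z\|_{\op},\ \|ZV\|_{2\to\infty},\ \|Z^\top U\|_{2\to\infty}\big\}.
\]
Directly from the definition,
\begin{equation}\label{eq:atoms}
\|H'+AV^\top+UB^\top\|_{\diamond*}\le\|H'\|_*+\|A\|_{2,1}+\|B\|_{2,1}.
\end{equation}

\subsection{Competing completions}
In the isotropic model, the visible entries form a bipartite random geometric graph on the sphere. Such graphs are naturally analyzed with spherical harmonics; see, for example, \cite{DLP}. Let $\mu_r$ be the law of $u^\top v$ for independent uniform unit vectors in $\R^r$. It has a positive density on $(-1,1)$. Let $P_k=P_k^{(r)}$ be its orthogonal polynomials, normalized by $P_k(1)=1$, so that $P_0=1$ and $P_1(t)=t$.

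By Lemma~\ref{lem:harm}(ii), every matrix $(P_k(x_{ij}))$ has nuclear norm at most $n$, while $\|X\|_*\approx n$. A combination of the other $P_k$ that imitates $P_1$ on $S$ therefore competes with $X$ in \eqref{eq:nnm}.

\begin{definition}[Imitation cost]
For a Borel set $S\subseteq[-1,1]$ of positive Lebesgue measure, let
\[
\iota_r(S)=\inf\Big\{\sum_{k\ne1}|c_k|\ :\ \sum_{k\ne1}c_kP_k(t)=t\ \text{ for almost every }t\in S\Big\},\qquad\inf\emptyset=\infty.
\]
\end{definition}

For bounded $g$, write $\lambda_k(g)=\int gP_k\,d\mu_r$. This sequence tends to zero. The constraint above says that $\sum_{k\ne1}c_k\lambda_k(g)=\lambda_1(g)$ for all bounded $g$ vanishing outside $S$. It is thus weak-$*$ closed in $\ell_1$, and a finite infimum is attained by the Banach--Alaoglu theorem.

\section{Recovery Guarantees of NNM}

The analysis has three parts. First, a perturbation that vanishes on $\Omega$ has little mass on the visible entries (Proposition~\ref{prop:sample}). Second, at fixed rank we bound the imitation cost, turn it into an approximate dual certificate, and control the tangent space (Propositions~\ref{prop:index}--\ref{prop:tangent}). Third, at large rank we remove the bias with signed weights (Proposition~\ref{prop:large}).

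\subsection{From revealed to visible entries}

\begin{proposition}\label{prop:sample}
Suppose $n\rho\ge\log n$. With high probability, every $H$ that vanishes on $\Omega$ satisfies
\[
N(H)\le C\sqrt{\frac{r+\log n}{r\,n\rho}}\ \|H\|_{\diamond*}.
\]
The constants in this statement are universal.
\end{proposition}

The proof is in Appendix~\ref{app:sample}. This is the only place where $\rho$ enters.

\subsection{The imitation cost}

\begin{proposition}\label{prop:index}
\begin{itemize}
\item[(a)] If $r\ge4$, then $\iota_r(S)>1$ for every $S\subseteq[-1,1]$ of positive measure.
\item[(b)] If $r\ge2$ and $S\supseteq[b,1]$ for some $b<1$, then $\iota_r(S)>1$.
\item[(c)] If $r\in\{2,3\}$, then $\iota_r([-h,h])\le Ch^{(4-r)/2}$ for $0<h\le c$, with universal $c,C$.
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{app:index}. Part (a) rests on an inequality valid for $r\ge4$: every tangent line to $P_k$ at a point of $[0,1]$ takes a value in $[-1,1]$ at $t=1$. The threshold agrees with a known regularity fact. Continuous isotropic positive definite functions on the unit sphere of $\R^r$ are differentiable away from the poles once $r\ge4$ \cite{Ziegel}. Exact recovery needs, in addition, the sharp constant one.

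\subsection{The certificate and the tangent space}

\begin{proposition}\label{prop:cert}
In the isotropic model, suppose $\iota_r(S)>1$. There is $\gamma=\gamma(r,S)>0$ such that, with high probability, for every $H$ and every representation $H_T=AV^\top+UB^\top$,
\[
|\langle E,H\rangle|\le(1-\gamma)\|H_\perp\|_*+CN(H)+C\eta_n\big(\|A\|_{2,1}+\|B\|_{2,1}\big).
\]
\end{proposition}

\begin{proposition}\label{prop:tangent}
In the isotropic model, suppose $S\subseteq[-1,1]$ has positive measure. With high probability, every $F\in T$ has a representation $F=AV^\top+UB^\top$ with
\[
\|A\|_{2,1}+\|B\|_{2,1}\le CN(F).
\]
\end{proposition}

The proofs are in Appendices~\ref{app:cert} and~\ref{app:tangent}.

\subsection{Large rank}

Entries have size about $r^{-1/2}$, so we measure $S$ on that scale. For $\tau\ge1$, consider the condition
\begin{equation}\label{eq:tau}
\mathrm{Leb}\big((\sqrt r\,S)\cap[-\tau,\tau]\big)\ge1/\tau .
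\end{equation}
If $\sqrt r\,S$ is any fixed set of positive measure, this holds for some $\tau$.

\begin{proposition}\label{prop:large}
In the general model, assume \eqref{eq:tau}, $r\ge C$ and $n\ge Cr^2\log n$. Let $\delta=r^{-1/2}+r\eta_n$. With high probability, $\|E\|_\diamond\le C$ and every $H$ satisfies
\[
\|H_T\|_{\diamond*}\le C\sqrt{r\log r}\;N(H)+C\delta\,\|H\|_{\diamond*}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:large}.

\subsection{Main recovery guarantees}

\begin{theorem}[Fixed rank]\label{thm:fixed}
Consider the isotropic model with $\iota_r(S)>1$. There is $C_0=C_0(r,S)$ such that, if $\rho\ge C_0\log n/n$, then with high probability $X$ is the unique solution of \eqref{eq:nnm}. In particular, this holds for every $r\ge4$ and every $S\subseteq[-1,1]$ of positive measure. It also holds for every $r\ge2$ when $S\supseteq[b,1]$ for some $b<1$.
\end{theorem}

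\begin{theorem}[Growing rank]\label{thm:large}
Consider the general model under \eqref{eq:tau}. There is $C_0=C_0(\tau,\kappa)$ such that, if
\[
r\ge C_0,\qquad n\ge C_0\,r^2\log n,\qquad\rho\ge C_0\,\frac{(r+\log n)\log r}{n},
\]
then with high probability $X$ is the unique solution of \eqref{eq:nnm}.
\end{theorem}

\paragraph{Proof of Theorem~\ref{thm:fixed}.}
Work on the events of Propositions~\ref{prop:sample}, \ref{prop:cert} and~\ref{prop:tangent}. Let $H\ne0$ vanish on $\Omega$.

\step{Step 1. (Bounding the tangent part).}
Represent $H_T$ as in Proposition~\ref{prop:tangent}, and put $s=\|A\|_{2,1}+\|B\|_{2,1}$ and $\theta=\sqrt{\log n/(n\rho)}$. That proposition, together with Proposition~\ref{prop:sample} and \eqref{eq:atoms}, gives
\[
s\le CN(H_T)\le C\big(N(H)+\|H_\perp\|_*\big),\qquad N(H)\le C\theta\big(s+\|H_\perp\|_*\big).
\]
Since $\theta\le C_0^{-1/2}$, for large $C_0$ we obtain $s\le C\|H_\perp\|_*$ and $N(H)\le C\theta\|H_\perp\|_*$. In particular $H_\perp\ne0$, since otherwise $s=0$ and $H=0$.

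\step{Step 2. (Comparing nuclear norms).}
By \eqref{eq:subgrad}, Proposition~\ref{prop:cert} and $\eta_n\le\theta$,
\[
\|X+H\|_*-\|X\|_*\ge(\gamma-C\theta)\|H_\perp\|_*>0
\]
for large $C_0$. The two special cases follow from Proposition~\ref{prop:index}(a) and (b). \qed

\paragraph{Proof of Theorem~\ref{thm:large}.}
Work on the events of Propositions~\ref{prop:sample} and~\ref{prop:large}. Let $H\ne0$ vanish on $\Omega$. Then $\|H_T\|_{\diamond*}\le\theta\|H\|_{\diamond*}$, where
\[
\theta=C\sqrt{\frac{(r+\log n)\log r}{n\rho}}+C\delta\le CC_0^{-1/2}.
\]
Choose $C_0$ so that $\theta\le1/2$ and $\theta\|E\|_\diamond\le1/4$. By \eqref{eq:atoms} and the triangle inequality, $\|H_T\|_{\diamond*}\le2\theta\|H_\perp\|_*$. Hence $H_\perp\ne0$ and $|\langle E,H\rangle|=|\langle E,H_T\rangle|\le\frac12\|H_\perp\|_*$. Inequality \eqref{eq:subgrad} completes the proof. \qed

\section{Comparison with lower bounds}

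\paragraph{Lower bound on the rank.} The criterion in Theorem~\ref{thm:fixed} is sharp, apart from the boundary case $\iota_r(S)=1$.

\begin{theorem}\label{thm:fail}
In the isotropic model, suppose $\iota_r(S)<1$ and $p_{ij}=0$ whenever $x_{ij}\notin S$. With high probability, every solution of \eqref{eq:nnm} satisfies
\[
\|\widehat X-X\|_F\ge\big(1-\iota_r(S)-C\eta_n\big)\|X\|_F .
\]
In particular, for $r\in\{2,3\}$ and any $\epsilon>0$, there is $h>0$ such that revealing exactly the entries in $[-h,h]$ gives relative error at least $1-\epsilon$ with high probability.
\end{theorem}

\paragraph{Proof of Theorem~\ref{thm:fail}.}
Let $(c_k)$ attain $\iota=\iota_r(S)$. Each $x_{ij}$ has a density, so the matrix $(\sum_{k\ne1}c_kP_k(x_{ij}))$ is almost surely feasible. Its nuclear norm is at most $\iota n$, and hence $\|\widehat X\|_*\le\iota n$. By Lemma~\ref{lem:conc}(i), with high probability
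\begin{equation}\label{eq:gram}
\big\|\tfrac rnU^\top U-I\big\|_{\op}+\big\|\tfrac rnV^\top V-I\big\|_{\op}\le C\eta_n .
\end{equation}
All $r$ nonzero singular values of $X$ are then $(1+O(\eta_n))n/r$. Therefore
\[
\|X-\widehat X\|_F\|X\|_F\ge\langle X-\widehat X,X\rangle\ge\|X\|_F^2-\iota n\|X\|_{\op}\ge(1-\iota-C\eta_n)\|X\|_F^2 .
\]
The last assertion follows from Proposition~\ref{prop:index}(c). \qed

\medskip
In this example the data still determine $X$ locally. Propositions~\ref{prop:sample} and~\ref{prop:tangent} show that no nonzero element of $T$ vanishes on $\Omega$, so $X$ is isolated among the rank-$r$ completions.

\paragraph{Lower bounds on the sample size.} Take $p_{ij}=\rho m_{ij}$, so that $\E|\Omega|\le\rho n^2$. If $\rho\le\log n/(2n)$, some row is entirely unobserved with probability tending to one. Thus the order in Theorem~\ref{thm:fixed} is optimal. Rank-$r$ matrices have $r(2n-r)$ degrees of freedom, so Theorem~\ref{thm:large} is within a factor $O(\log r)$ of the larger of these two benchmarks.

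\section{Conclusion}

For isotropic random matrices, NNM withstands every nontrivial self-masking rule exactly when the rank is at least four. The bias then costs only a constant factor in the sample size. At large rank, a similar guarantee holds for all well-conditioned spectra. The constant in Theorem~\ref{thm:fixed} comes from compactness and is not explicit, so our results do not predict experiments at moderate $n$. We leave open (i) the boundary case $\iota_r(S)=1$, (ii) the critical rank for unequal singular values, (iii) ranks beyond $\sqrt{n/\log n}$, and (iv) rules that act on noisy entries.

\appendix

\section{Proof of Proposition \ref{prop:sample}}\label{app:sample}

We use symmetrization and contraction, as in the theory of $\ell_1$ subspace embeddings \cite{Tal}. By \eqref{eq:model}, we can couple $\Omega$ with i.i.d.\ $\mathrm{Ber}(\rho)$ variables $\xi_{ij}$, independent of the factors, so that $\xi_{ij}m_{ij}=1$ implies $(i,j)\in\Omega$. Define
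\[
\Phi=\sup_{\|H\|_{\diamond*}\le1}\Big|\sum_{i,j}(\xi_{ij}-\rho)\,m_{ij}|H_{ij}|\Big| .
\]
If $H$ vanishes on $\Omega$, then $n\rho\,N(H)\le\Phi\|H\|_{\diamond*}$. It remains to bound $\Phi$.

Let $G=(\varepsilon_{ij}\xi_{ij})$, with independent uniform signs $\varepsilon_{ij}$. The following bounds hold together with probability $1-O(n^{-9})$.
\begin{itemize}
\item By Lemma~\ref{lem:conc}(iii), $\|G\|_{\op}\le C\sqrt{n\rho}$.
\item By Lemma~\ref{lem:conc}(ii), every row and column of $G$ has at most $Cn\rho$ nonzero entries.
\item By Lemma~\ref{lem:conc}(iv), applied conditionally on $G$, every row of $GV$ and of $G^\top U$ has norm at most $C\sqrt{n\rho(r+\log n)/r}$.
\end{itemize}
Thus $\PP(\|G\|_\diamond>\Delta)=O(n^{-9})$ for $\Delta=C\sqrt{n\rho(r+\log n)/r}\ge1$. Also $\|G\|_\diamond\le n$ always.

Condition on the factors, and apply Lemma~\ref{lem:conc}(v) with the maps $y\mapsto m_{ij}|y|$ and with $\varphi(y)=(y-4\Delta)_+$. Averaging over the factors gives
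\[
\PP(\Phi>5\Delta)\le\E\varphi(\Phi)\le\E\varphi(4\|G\|_\diamond)\le4n\,\PP(\|G\|_\diamond>\Delta)=O(n^{-8}).
\]
Dividing $5\Delta$ by $n\rho$ gives the claim. \qed

\section{Proof of Proposition \ref{prop:index}}\label{app:index}

\subsection{A tangent line inequality}

\begin{lemma}\label{lem:tangentline}
For $r\ge4$, $k\ge0$ and $t\in[0,1]$, we have $|P_k(t)+(1-t)P_k'(t)|\le1$.
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:tangentline}.}
By Lemma~\ref{lem:harm}(iv), it suffices to treat $r=4$. The cases $k=0,1$ are equalities, so let $k\ge2$. Write $P=P_k$ and $L=P+(1-t)P'$.

With $t=\cos\theta$, we have $(k+1)P\sin\theta=\sin((k+1)\theta)$. Differentiating in $\theta$ gives $tP-(1-t^2)P'=\cos((k+1)\theta)$. Hence
\begin{equation}\label{eq:pyth}
\big(tP-(1-t^2)P'\big)^2+(k+1)^2(1-t^2)P^2=1 .
\end{equation}
At $t=1$ we have $L=1$. At $t=0$, one of $P,P'$ vanishes by parity, and \eqref{eq:pyth} bounds the other by one in absolute value.

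It remains to consider critical points of $L$ in $(0,1)$. Since $L'=(1-t)P''$, such a point has $P''=0$. The differential equation in Lemma~\ref{lem:harm}(i) then gives
\[
P=\beta tP',\qquad\beta=\frac3{k(k+2)}\le1,\qquad\text{so that}\qquad L=(1-t+\beta t)P' .
\]
Using $(k+1)^2\beta^2=3\beta+\beta^2$, equation \eqref{eq:pyth} becomes
\[
(P')^2\big[(1-t^2)^2+\beta t^2(1-t^2)+\beta^2t^2\big]=1 .
\]
Subtracting $L^2$ from both sides yields
\[
1-L^2=(P')^2\,(1-\beta)\,t\,(2+t)\,(1-t)^2\ \ge\ 0 .
\]
This proves the lemma. \qed

\subsection{Proof of the proposition}

\step{(a) Rank at least four.}
Suppose $\iota_r(S)\le1$, and let $(c_k)$ attain it. The identity $\sum_{k\ne1}c_kP_k(y)=y$ holds at two points $s<t$ that both lie in $(0,1)$ or both lie in $(-1,0)$. Replacing $c_k$ by $(-1)^{k+1}c_k$ if necessary, we may assume $0<s<t<1$.

Let $\ell(f)$ be the value at $1$ of the line through $(s,f(s))$ and $(t,f(t))$. For a polynomial $f$, differentiating $f(y)/(1-y)$ shows that
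\[
\ell(f)=\frac{(1-s)f(t)-(1-t)f(s)}{t-s}=\frac{(1-s)(1-t)}{t-s}\int_s^t\frac{f(y)+(1-y)f'(y)}{(1-y)^2}\,dy .
\]
This is the average of $f+(1-y)f'$ under a positive probability density on $[s,t]$. For $f=P_k$ with $k\ge2$, the averaged function is a nonconstant polynomial, and Lemma~\ref{lem:tangentline} bounds it by one in absolute value. Hence $|\ell(P_k)|<1$.

Applying $\ell$ to the identity gives $1=c_0+\sum_{k\ge2}c_k\ell(P_k)$. Since $\sum|c_k|\le1$, this forces $c_0=1$ and $c_k=0$ for $k\ge2$. The identity at $t$ then reads $1=t$, a contradiction.

\step{(b) Upper tails.}
Again suppose $(c_k)$ is feasible with $\sum|c_k|\le1$. By continuity the identity holds on all of $[b,1]$. At $t=1$ it gives $\sum c_k=1$, so every $c_k\ge0$. Thus, for $t\in[b,1)$,
\begin{equation}\label{eq:slope}
1=\sum_{k\ge2}c_k\frac{1-P_k(t)}{1-t}.
\end{equation}
Letting $t\uparrow1$, Fatou's lemma gives $\sum_{k\ge2}c_kP_k'(1)\le1$. For $k\ge2$, the polynomial $P_k'$ is nonconstant and attains its maximum over $[-1,1]$ at $1$, by Lemma~\ref{lem:harm}(ii). So each quotient in \eqref{eq:slope} is strictly smaller than $P_k'(1)$. Some $c_k$ in \eqref{eq:slope} is positive, and we obtain $1<1$.

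\step{(c) Ranks two and three.}
Fix a smooth $\chi$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. For $h\le1/4$, let $f(t)=t\chi(t/h)$, and expand $f=\sum_{k\ge0}c_kP_k$ in $L^2(\mu_r)$. Let $\mathcal D$ be the operator of Lemma~\ref{lem:harm}(i). The function $f-h^2\mathcal Df$ is bounded by $Ch$ and is supported on a set of $\mu_r$-measure at most $Ch$. Since $k(k+r-2)\ge k^2$, Parseval's identity gives
\[
\sum_k c_k^2(1+h^2k^2)^2/d_k\le Ch^3 .
\]
For $r\in\{2,3\}$ we also have $\sum_kd_k(1+h^2k^2)^{-2}\le Ch^{1-r}$. By Cauchy--Schwarz, $\sum_k|c_k|\le Ch^{(4-r)/2}$, which is at most $1/2$ for small $h$. On $[-h,h]$ we have $t=\sum_{k\ne1}c_kP_k(t)/(1-c_1)$, and the claim follows. \qed

\section{Proof of Proposition \ref{prop:cert}}\label{app:cert}

\step{Step 1. (A population certificate).}
We claim that some bounded $g$ vanishing outside $S$ satisfies
\begin{equation}\label{eq:g}
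\lambda_1(g)=1,\qquad\sup_{k\ne1}|\lambda_k(g)|\le1-2\gamma\quad\text{for some }\gamma>0 .
\end{equation}
Otherwise $|\lambda_1(g)|\le\sup_{k\ne1}|\lambda_k(g)|$ for all such $g$. The map $(\lambda_k(g))_{k\ne1}\mapsto\lambda_1(g)$ is then a well-defined linear functional of norm at most one on a subspace of the null sequences. By Hahn--Banach, it is represented by some $(c_k)$ with $\sum|c_k|\le1$. This contradicts $\iota_r(S)>1$.

Put $\tilde g(t)=g(t)-rt$. Since $\int t^2d\mu_r=1/r$, we have $\lambda_1(\tilde g)=0$ and $\lambda_k(\tilde g)=\lambda_k(g)$ for $k\ne1$. By Lemma~\ref{lem:harm}(iii), the integral operator $\mathcal T$ with kernel $\tilde g(u^\top v)$ has norm at most $1-2\gamma$, and $\E_v[\tilde g(u^\top v)v]=0$ for every $u$.

\step{Step 2. (Passing to the sample).}
Let $Y=(g(x_{ij}))/n$ and $\widetilde Y=(\tilde g(x_{ij}))/n=Y-(r/n)X$. The bounds in this step hold with high probability by Lemma~\ref{lem:conc}(i) and union bounds. First,
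\[
\|\widetilde YV\|_{2\to\infty}+\|\widetilde Y^\top U\|_{2\to\infty}\le C\eta_n .
\]
For the operator norm we use the standard comparison of Gram matrices with covariance operators \cite{RBD}. Let $\phi_i$ be the function $v\mapsto\tilde g(u_i^\top v)$ in $L^2$ of the sphere. Conditioning on $U$ shows that
\[
\big|(\widetilde Y\widetilde Y^\top)_{ii'}-\tfrac1n\langle\phi_i,\phi_{i'}\rangle\big|\le C\eta_n/n\qquad\text{for all }i,i' .
\]
The matrix $(\frac1n\langle\phi_i,\phi_{i'}\rangle)$ has the same operator norm as $\frac1n\sum_i\phi_i\otimes\phi_i$. The latter is within $C\eta_n$ of its mean $\mathcal T^*\mathcal T$ in Hilbert--Schmidt norm. Thus $\|\widetilde Y\|_{\op}^2\le(1-2\gamma)^2+C\eta_n\le(1-\gamma)^2$ for large $n$.

A matrix within $\epsilon$ of $I$ in operator norm has polar factor within $2\epsilon$ of $I$. So \eqref{eq:E} and \eqref{eq:gram} give $E-(r/n)X=(r/n)UMV^\top$ with $\|M\|_{\op}\le C\eta_n$. Call this difference $R$. It lies in $T$ and satisfies $\|R\|_\diamond\le C\eta_n$.

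\step{Step 3. (Conclusion).}
Since $E=Y-\widetilde Y+R$,
\[
\langle E,H\rangle=\langle Y,H\rangle-\langle\widetilde Y,H_\perp\rangle+\langle R-\widetilde Y,\ AV^\top+UB^\top\rangle .
\]
In absolute value, the three terms are at most $\|g\|_\infty N(H)$, $(1-\gamma)\|H_\perp\|_*$ and $C\eta_n(\|A\|_{2,1}+\|B\|_{2,1})$. \qed

\section{Proof of Proposition \ref{prop:tangent}}\label{app:tangent}

In this appendix, $u,v$ are independent uniform unit vectors and $q=\mu_r(S)>0$.

\subsection{Injectivity in the population}

\begin{lemma}\label{lem:inj}
Let $a,b$ be measurable maps from the sphere to $\R^r$. Suppose $a(u)^\top v+u^\top b(v)=0$ for almost every pair with $u^\top v\in S$. Then there is a matrix $M$ such that $a(u)=Mu$ and $b(v)=-M^\top v$ almost everywhere.
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:inj}.}
Let $\mathcal U_M=\{u:a(u)=Mu\}$ and $\mathcal V_M=\{v:b(v)=-M^\top v\}$. For $M\ne M'$, the set $\mathcal U_M\cap\mathcal U_{M'}$ lies in a proper subspace and is null. Hence only countably many $\mathcal U_M$ have positive measure.

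These sets cover almost all of the sphere. Indeed, let $\mathcal A$ be any set of positive measure, and draw $u,v^1,\dots,v^r$ independently. With probability $q^r\,\PP(u\in\mathcal A)>0$, we have $u\in\mathcal A$ and $u^\top v^l\in S$ for all $l$. By Fubini's theorem, there is a basis $v^1,\dots,v^r$ such that the $r$ equations $a(u)^\top v^l=-u^\top b(v^l)$ hold on a subset of $\mathcal A$ of positive measure. They express $a(u)$ as one linear function of $u$ on that subset. So $\mathcal A$ meets some $\mathcal U_M$ in positive measure. The same argument applies to the $\mathcal V_M$.

On $\mathcal U_M\times\mathcal V_{M'}$ the hypothesis reads $v^\top(M-M')u=0$, which defines a null set unless $M=M'$. Fix $M$ with $\mathcal U_M$ of positive measure, and let $f,g$ be the indicators of $\mathcal U_M,\mathcal V_M$. Then $f(u)=g(v)$ for almost every pair with $u^\top v\in S$. Writing $f_k,g_k$ for the harmonic components, Lemma~\ref{lem:harm}(iii) gives
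\[
0=\E\big[\ind_S(u^\top v)(f(u)-g(v))^2\big]=\sum_{k\ge0}\Big(q\|f_k\|^2+q\|g_k\|^2-2\lambda_k(\ind_S)\langle f_k,g_k\rangle\Big).
\]
Here $\lambda_0(\ind_S)=q$. For $k\ge1$ we have $|\lambda_k(\ind_S)|<q$, because $|P_k|<1$ almost everywhere. So $f$ and $g$ are the same constant, which must be one. \qed

\subsection{Proof of the proposition}

We invert a population operator and then discretize its inverse, as in Nystr\"om's method \cite{Atk}.

\step{Step 1. (The population operator).}
Let $\mathcal Z$ be the disjoint union of two copies of the sphere, each with its uniform probability measure. View $w=(a,b)$ as an element of $L^2(\mathcal Z;\R^r)$. Put
\[
F(u,v)=a(u)^\top v+u^\top b(v),\qquad\Gamma=\E[a(u)u^\top]-\E[v\,b(v)^\top].
\]
Define $\mathcal Lw$ on the two copies by
\begin{equation}\label{eq:L}
(\mathcal Lw)(u)=\E_v[\ind_S(u^\top v)F(u,v)\,v]+\Gamma u,\qquad(\mathcal Lw)(v)=\E_u[\ind_S(u^\top v)F(u,v)\,u]-\Gamma^\top v .
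\end{equation}
This operator is self-adjoint, and $\langle w,\mathcal Lw\rangle=\E[\ind_SF^2]+\|\Gamma\|_F^2$. If $\mathcal Lw=0$, Lemma~\ref{lem:inj} applies and gives $0=\Gamma=2M/r$. Hence $\mathcal L$ is injective.

We can write $(\mathcal Lw)(z)=D(z)w(z)+\int K(z,z')w(z')\,dz'$. Here $K$ is a bounded matrix-valued kernel, and $D(z)=\E_v[\ind_S(z^\top v)vv^\top]$. The matrix $D(z)$ is positive definite because $q>0$, and its eigenvalues do not depend on $z$. The integral part is compact, so $\mathcal L$ has a bounded inverse by the Fredholm alternative.

For each $z$, apply $-\mathcal L^{-1}$ to the rows of $D(z)^{-1}K(z,\cdot)$. By self-adjointness, this yields a kernel $Q$ with $\sup_z\|Q(z,\cdot)\|_{L^2}\le C$ and
\begin{equation}\label{eq:resolvent}
D(z)^{-1}K(z,z')+Q(z,z')D(z')+\int Q(z,y)K(y,z')\,dy=0 .
\end{equation}
We choose the version of $Q(z,\cdot)$ for which this holds at every $z'$. The first and third terms are uniformly bounded, so $Q$ is bounded.

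\step{Step 2. (The empirical operator).}
List the factors as $z_1,\dots,z_{2n}\in\mathcal Z$. Let $L_n$ be \eqref{eq:L} with all expectations, including those in $\Gamma$, replaced by sample averages. In block form, write
\[
L_n=\operatorname{diag}(D_l)+\tfrac1n\big(K(z_l,z_{l'})\big),\qquad Q_n=\operatorname{diag}\big(D(z_l)^{-1}\big)+\tfrac1n\big(Q(z_l,z_{l'})\big),
\]
where $D_l$ is the sample version of $D(z_l)$. By Lemma~\ref{lem:conc}(i), with high probability, for all $l,l'$,
\[
\|D_l-D(z_l)\|_F\le C\eta_n,\qquad\Big\|\frac1n\sum_{j=1}^{2n}Q(z_l,z_j)K(z_j,z_{l'})-\int Q(z_l,y)K(y,z_{l'})\,dy\Big\|_F\le C\eta_n .
\]
For the second bound, we condition on $z_l,z_{l'}$; the terms $j\in\{l,l'\}$ contribute $O(1/n)$.

By \eqref{eq:resolvent}, the diagonal blocks of $Q_nL_n-I$ have norm at most $C\eta_n$, and the other blocks have norm at most $C\eta_n/n$. Use the norm $\|w\|_1=\sum_l|w_l|$. In the induced operator norm, $\|Q_nL_n-I\|\le1/2$ for large $n$, and $\|Q_n\|\le C$. Consequently $\|w\|_1\le C\|L_nw\|_1$ for every $w$.

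\step{Step 3. (Choosing the representation).}
Let $F=AV^\top+UB^\top$, and let $w$ consist of the rows of $A$ and $B$. The sample version of $\Gamma$ is $\Gamma_n=(A^\top U-V^\top B)/n$. Replacing $(A,B)$ by $(A+UM^\top,B-VM)$ preserves $F$ and adds $MU^\top U+V^\top VM$ to $n\Gamma_n$. This linear map of $M$ is positive definite, so we can arrange $\Gamma_n=0$. Then \eqref{eq:L} gives $\|L_nw\|_1\le2N(F)$, and Step 2 completes the proof. \qed

\section{Proof of Proposition \ref{prop:large}}\label{app:large}

We put bounded weights on the visible entries so that the weighted pattern is spectrally close to $J$. Spectral conditions on the pattern appear in \cite{BJ}, and nonnegative reweighting appears in \cite{CG}. Our weights are signed, which lets us cancel all harmonics of degrees one to five. The remaining harmonics are nearly uncorrelated across rows, an effect also used in \cite{GMMM}. The weights occur only in the proof.

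\subsection{Signed weights}

\begin{lemma}\label{lem:weights}
Let $\Lambda=2\sqrt{\log r}$. Under the hypotheses of Proposition~\ref{prop:large}, the following hold with high probability.
\begin{itemize}
\item[(i)] The eigenvalues of $U^\top U$ and $V^\top V$ lie in $[cn/r,\,2n/r]$.
\item[(ii)] There is a matrix $W$ with $|W_{ij}|\le Cm_{ij}$ such that
\[
\frac rn\|W-J\|_{\op}\le C\delta,\qquad\max_i\Big\|\frac rn\sum_j(W_{ij}-1)v_jv_j^\top\Big\|_{\op}\le C\delta .
\]
\item[(iii)] For all $e\in\R^r$ with $|e|\le1$, we have $\sum_j(\sqrt r\,|e^\top v_j|-\Lambda)_+^2\le C\delta^2n/r$.
\end{itemize}
The analogues of (ii) and (iii) with rows and columns exchanged also hold.
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:weights}.}
Part (i) follows from Lemma~\ref{lem:conc}(i), since $\E[u_iu_i^\top]=|u_i|^2I/r$ and $r\eta_n$ is small. The model is invariant under transposition, so it remains to prove (ii) and (iii).

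\step{(1) Matching five moments.}
Let $y$ be $\sqrt r$ times a coordinate of a uniform unit vector. Its density converges locally uniformly to the standard normal density. For $r\ge C$, it is therefore at least $c$ on $\mathcal I=[-\kappa^3\tau,\kappa^3\tau]$.

For $\sigma\in[\kappa^{-3},1]$, let $S_\sigma=\sigma^{-1}((\sqrt rS)\cap[-\tau,\tau])$. This is a subset of $\mathcal I$ of measure at least $1/\tau$. By Lemma~\ref{lem:det}(i), a polynomial $\pi$ of degree at most five satisfies $|\pi|\ge c\sup_{\mathcal I}|\pi|$ outside a subset of $\mathcal I$ of measure $1/(2\tau)$. Hence the matrix $(\E[\ind_{S_\sigma}(y)y^{l+l'}])_{0\le l,l'\le5}$ has smallest eigenvalue at least $c$.

Since $|\E y^l|\le3$ for $l\le5$, there is a polynomial $\pi_\sigma$ of degree at most five, with coefficients bounded by $C$, such that $w_\sigma=\ind_{S_\sigma}\pi_\sigma$ satisfies
\begin{equation}\label{eq:moments}
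|w_\sigma|\le C,\qquad\E\big[(w_\sigma(y)-1)\,y^l\big]=0\quad(0\le l\le5).
\end{equation}
Write $x_{ij}=\sigma_{ij}\,e_i^\top\hat v_j$, where $e_i=\Sigma^\top u_i/|\Sigma^\top u_i|$, $\hat v_j=v_j/|v_j|$ and $\sigma_{ij}=|\Sigma^\top u_i|\,|v_j|\in[\kappa^{-3},1]$. The numbers $\sigma_{ij}$ are fixed given $U$. Define
\[
W_{ij}=w_{\sigma_{ij}}\big(\sqrt r\,e_i^\top\hat v_j\big).
\]
Then $|W_{ij}|\le Cm_{ij}$. By \eqref{eq:moments}, $W_{ij}-1$ contains only harmonics of degree at least six as a function of $\hat v_j$. Thus $\E[(W_{ij}-1)v_jv_j^\top\mid U]=0$. Lemma~\ref{lem:conc}(i), in Frobenius norm, gives the second bound in (ii).

\step{(2) Bounding the operator norm.}
For $k\ge6$, Lemma~\ref{lem:harm}(v) gives
\[
|P_k(t)|\le\E\big(t^2+(1-t^2)\zeta^2\big)^3\le C(t^6+r^{-3}).
\]
By Lemma~\ref{lem:harm}(iii) and Cauchy--Schwarz,
\[
\big|\E[(W_{ij}-1)(W_{i'j}-1)\mid U]\big|\le C\sup_{k\ge6}|P_k(e_i^\top e_{i'})|\le C\big((e_i^\top e_{i'})^6+r^{-3}\big).
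\]
Given $u_i$, the variables $(e_i^\top e_{i'})^6$ with $i'\ne i$ are independent, lie in $[0,1]$, and have mean at most $15\kappa^6/r^3$. By Lemma~\ref{lem:conc}(ii), their sum is at most $C(n/r^3+\log n)$ for every $i$, with high probability.

The operator norm of a symmetric matrix is at most its largest absolute row sum. So the conditional second moment matrix of each column of $W-J$ has norm at most $C(n/r^3+\log n)$. Given $U$, these columns are independent and have squared norm at most $Cn$. Lemma~\ref{lem:conc}(ii) now yields $\|W-J\|_{\op}^2\le C(n^2/r^3+n\log n)$. This is the first bound in (ii).

\step{(3) Bounding the tails.}
Fix $e$ and let $t_j=(\sqrt r|e^\top v_j|-\Lambda)_+^2$. By Lemma~\ref{lem:conc}(iv), $\PP(t_j>s)\le2r^{-2}\exp(-s/2)$ for $s\ge0$. Hence $\E\exp(t_j/4)\le1+2r^{-2}$.

Take a $(1/r)$-net of the unit ball of size at most $(3r)^r$. By Markov's inequality and a union bound, $\sum_jt_j\le C(n/r^2+r\log n)$ on the net, with high probability. By (i), the map $e\mapsto(\sum_jt_j)^{1/2}$ is $\sqrt{2n}$-Lipschitz. The bound therefore extends to the whole ball. Finally, $n/r^2+r\log n\le\delta^2n/r$. \qed

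\subsection{Proof of the proposition}

Work on the event of Lemma~\ref{lem:weights}; we may assume $\delta\le1$. The bound $\|E\|_\diamond\le C$ follows from \eqref{eq:E} and part (i). For the main inequality, we approximate a tangent matrix by a matrix with small entries, supported on the visible set, and then correct the residual once. The scheme combines truncation as in \cite{LV} with iterated correction as in \cite{Gross}.

\step{Step 1. (One side of the tangent space).}
Let $A\in\R^{n\times r}$ have rows $a_i$, and put $\alpha=\|A\|_{2\to\infty}$. Write $\sqrt r\,a_i^\top v_j=G_{ij}+R_{ij}$, where $G_{ij}$ is the nearest point of $[-\Lambda\alpha,\Lambda\alpha]$. By Lemma~\ref{lem:weights}(iii), each row of $R$ has norm at most $C\alpha\delta\sqrt{n/r}$. Define
\[
Y=\frac{\sqrt r}n\,W\circ G,\qquad D=\frac rnAV^\top-Y=-\frac rn(W-J)\circ(AV^\top)+\frac{\sqrt r}n\,W\circ R .
\]
We claim that
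\begin{equation}\label{eq:oneside}
\begin{gathered}
|Y_{ij}|\le\frac{C\alpha\Lambda\sqrt r}{n}\,m_{ij},\qquad\|D\|_{\op}\le C\delta\alpha,\\
\|DV\|_{2\to\infty}\le C\delta\alpha,\qquad\|D^\top U\|_{2\to\infty}\le C\sqrt{r/n}\,\|A\|_{\op}.
\end{gathered}
\end{equation}
The first bound is immediate. For the second, apply Lemma~\ref{lem:det}(ii) and Lemma~\ref{lem:weights}(ii) to the first term of $D$, and bound the other term by its Frobenius norm. For the third, row $i$ of $DV$ equals
\[
-\frac rn\sum_j(W_{ij}-1)v_jv_j^\top a_i+\frac{\sqrt r}n\sum_jW_{ij}R_{ij}v_j .
\]
Lemma~\ref{lem:weights}(ii) bounds the first sum, and $\|V\|_{\op}\le\sqrt{2n/r}$ bounds the second. For the fourth, $|D_{ij}|\le C(r/n)|a_i^\top v_j|$. So each column of $D$ has norm at most $C(r/n)\|A\|_{\op}$, and we multiply by $\|U\|_{\op}\le\sqrt{2n/r}$.

\step{Step 2. (Both sides).}
For any $Z$, we have $Z_T=\frac rn(AV^\top+UB^\top)$ with
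\[
A=\tfrac nr\,ZV(V^\top V)^{-1},\qquad B=\tfrac nr\,(I-\Pi_V)Z^\top U(U^\top U)^{-1}.
\]
Lemma~\ref{lem:weights}(i) gives $\|\Pi_V\|_{2\to\infty}\le C\sqrt{r/n}$, and hence
\[
\|A\|_{2\to\infty}+\|B\|_{2\to\infty}\le C\|Z\|_\diamond,\qquad\|A\|_{\op}+\|B\|_{\op}\le C\sqrt{n/r}\,\|Z\|_{\op}.
\]
Apply \eqref{eq:oneside} to $A$, apply its transposed version to $B$, and add the results. We obtain $Z_T=Y+Z'$, where
\begin{equation}\label{eq:twoside}
|Y_{ij}|\le\frac{C\Lambda\sqrt r}n\,m_{ij}\|Z\|_\diamond,\qquad\|Z'\|_{\op}\le C\delta\|Z\|_\diamond,\qquad\|Z'\|_\diamond\le C\big(\delta\|Z\|_\diamond+\|Z\|_{\op}\big).
\end{equation}

\step{Step 3. (Correcting the residual).}
Let $\|Z\|_\diamond\le1$. By \eqref{eq:twoside}, $\|Z'\|_{\op}\le C\delta$ and $\|Z'\|_\diamond\le C$. Apply \eqref{eq:twoside} again, to $Z'$. This gives $Z'_T=Y'+Z''$ with $\|Z''\|_\diamond\le C\delta$.

Since $Z'_\perp V=0$ and $(Z'_\perp)^\top U=0$, we also have $\|Z'_\perp\|_\diamond\le\|Z'\|_{\op}\le C\delta$. Now $Z_T=(Y+Y')+(Z''+Z'_\perp)$, so
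\[
\langle Z,H_T\rangle=\langle Z_T,H\rangle\le C\Lambda\sqrt r\,N(H)+C\delta\|H\|_{\diamond*}.
\]
Taking the supremum over $Z$ proves the proposition. \qed

\section{Helper Lemmas}

\begin{lemma}[Spherical harmonics; \cite{AH,Sch}]\label{lem:harm}
Let $r\ge2$, and let $d_k$ be the dimension of the space of spherical harmonics of degree $k$. In particular, $d_k\le2$ for $r=2$ and $d_k=2k+1$ for $r=3$.
\begin{itemize}
\item[(i)] The $P_k$ form an orthogonal basis of $L^2(\mu_r)$, with $\int P_k^2d\mu_r=1/d_k$ and $P_k(-t)=(-1)^kP_k(t)$. The operator $\mathcal Df=(1-t^2)f''-(r-1)tf'$ is symmetric on smooth functions in $L^2(\mu_r)$, and $\mathcal DP_k=-k(k+r-2)P_k$.
\item[(ii)] There are unit vectors $\Psi_k(u)\in\R^{d_k}$ with $P_k(u^\top v)=\langle\Psi_k(u),\Psi_k(v)\rangle$. Thus $|P_k|\le1$ on $[-1,1]$, and $\|(P_k(u_i^\top v_j))\|_*\le n$ for any unit vectors $u_i,v_j$. For $k\ge1$, $P_k'$ is a positive multiple of $P^{(r+2)}_{k-1}$.
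\item[(iii)] (Funk--Hecke.) For bounded $g$, the integral operator with kernel $g(u^\top v)$ is compact and multiplies harmonics of degree $k$ by $\lambda_k(g)$. Consequently, for bounded $f,g$ and unit vectors $e,e'$,
\[
\E_v\big[f(e^\top v)\,g(e'^\top v)\big]=\sum_kd_k\lambda_k(f)\lambda_k(g)P_k(e^\top e').
\]
\item[(iv)] For $r\ge4$, $P_k^{(r)}$ is a convex combination of $P_0^{(4)},\dots,P_k^{(4)}$. Moreover, $P^{(4)}_k(\cos\theta)=\frac{\sin((k+1)\theta)}{(k+1)\sin\theta}$.
\item[(v)] (Laplace.) For $r\ge3$, $P_k(t)=\E(t+\mathrm i\sqrt{1-t^2}\,\zeta)^k$, where $\zeta$ is a coordinate of a uniform unit vector in $\R^{r-1}$.
\end{itemize}
\end{lemma}

The first claim in (iv) is Schoenberg's theorem, applied to the positive definite kernel in (ii) restricted to the unit sphere of $\R^4$.

\begin{lemma}[Probabilistic tools]\label{lem:conc}
The constants below are universal. Each bound on a random quantity in (i)--(iv) holds with probability at least $1-n^{-10}$.
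\begin{itemize}
\item[(i)] \cite{Pinelis} If $y_1,\dots,y_n$ are independent centered vectors in a separable Hilbert space with $\|y_j\|\le b$, then $\|\frac1n\sum_jy_j\|\le Cb\,\eta_n$.
\item[(ii)] \cite{Tropp} If $M_j$ are independent positive semidefinite matrices of dimension at most $n$ with $\|M_j\|_{\op}\le b$, then $\|\sum_jM_j\|_{\op}\le C(\|\sum_j\E M_j\|_{\op}+b\log n)$.
\item[(iii)] \cite{BvH} An $n\times n$ matrix with independent symmetrically distributed entries, bounded by one and of variance at most $\rho$, has operator norm at most $C(\sqrt{n\rho}+\sqrt{\log n})$.
\item[(iv)] A rotation-invariant $v\in\R^r$ with $|v|\le1$ satisfies $\E\exp(e^\top v)\le\exp(|e|^2/(2r))$ for all $e$. A sum of $m$ independent such vectors has norm at most $C\sqrt{m(r+\log n)/r}$.
\item[(v)] \cite[Lemma 6.3 and Theorem 4.12]{LT} Let $\xi_l\sim\mathrm{Ber}(\rho)$ and uniform signs $\varepsilon_l$ be independent. Let $f_l$ be $1$-Lipschitz with $f_l(0)=0$, let $\mathcal H$ be a bounded set of vectors, and let $\varphi\ge0$ be convex and nondecreasing. Then
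\[
\E\varphi\Big(\sup_{H\in\mathcal H}\Big|\sum_l(\xi_l-\rho)f_l(H_l)\Big|\Big)\le\E\varphi\Big(4\sup_{H\in\mathcal H}\Big|\sum_l\varepsilon_l\xi_lH_l\Big|\Big).
\]
\end{itemize}
\end{lemma}

In (iv), the first claim holds because the even moments of a coordinate of $v$ are at most those of $\mathcal N(0,1/r)$. The second follows from Chernoff's bound on a $\frac12$-net of the sphere of size at most $5^r$.

\begin{lemma}[Deterministic tools]\label{lem:det}
\begin{itemize}
\item[(i)] (Remez; see \cite{BG}.) Let $\pi$ be a real polynomial of degree at most $k$, and let $\mathcal A$ be a subset of positive measure of a bounded interval $\mathcal I$. Then $\sup_{\mathcal I}|\pi|\le(4\,\mathrm{Leb}(\mathcal I)/\mathrm{Leb}(\mathcal A))^k\sup_{\mathcal A}|\pi|$.
\item[(ii)] (Schur.) For $M\in\R^{n\times n}$ and $A,V\in\R^{n\times r}$, we have $\|M\circ(AV^\top)\|_{\op}\le\|M\|_{\op}\|A\|_{2\to\infty}\|V\|_{2\to\infty}$.
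\end{itemize}
\end{lemma}

For (ii), write $x^\top(M\circ(AV^\top))y=\sum_l(x\circ A_{:,l})^\top M(y\circ V_{:,l})$ and apply Cauchy--Schwarz.

\end{document}
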